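\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[a4paper]{geometry}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\U}{\mathcal U}
\newcommand{\T}{\mathcal T}
\newcommand{\Hol}{\mathcal H}
\newcommand{\X}{\mathcal X}
\newcommand{\risk}{\mathfrak R_n}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}

\title{How the Mixing Proportions Set the Rate\\ in Nonparametric Mixed Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how the difficulty of estimating a mixture of $K$ nonparametric regressions depends on its mixing proportions $\lambda$, when the regression functions may cross, touch or merge. For $\beta$-H\"older functions of $d<2\beta$ variables, we show that the minimax rate is $n^{-\beta/(2r(\lambda)\beta+d)}$, where $r(\lambda)$ is an explicit combinatorial invariant that takes every integer value from $K$ to $2K-1$. Given a point of separation, one estimator attains all of these rates without knowing the proportions, the error density or that point. For rough functions or many covariates, the dependence on $K$ becomes exponential. If $\beta\le1$ and $d/\beta\to\infty$, the number that replaces $r(\lambda)$ tends to $2^{K-2}+1$ for equal proportions and to $2^{K-1}+1$ for all others.
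\end{abstract}

\section{Introduction}

In a mixed regression model, each response comes from one of $K$ regression functions, and we are not told which one. The conditional density of $Y$ given $X=x$ is
\begin{equation}\label{eq:model}
p(y\mid x)=\sum_{k=1}^K\lambda_kf(y-m_k(x)),\qquad f=\phi_\sigma*G,
\end{equation}
where $\phi_\sigma$ is the $\mathcal N(0,\sigma^2)$ density and $G$ is an unknown, compactly supported probability measure. \citet{AY} constructed uniformly consistent estimators in this model when the $m_k$ are well separated at some point. The mixing proportions play an unusual part in their argument. They are assumed to be distinct, and they serve as labels by which a curve is recognized after it has met another one.

If the proportions act as labels, some choices of them may work better than others. \emph{How does the best possible rate of estimation depend on $\lambda$?} The answer involves more than the size of the $\lambda_k$ or the gaps between them.

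Take a balance and two copies of the weights $\lambda_1,\dots,\lambda_K$, one copy for each pan. Load all $2K$ weights, one at a time, in any order. Let $r(\lambda)$ be the largest number of times that the balance can be tipped to alternate sides. We call $r(\lambda)$ the \emph{alternation number}. Put also
\begin{equation}\label{eq:rates}
\eps_n(r)=n^{-\beta/(2r\beta+d)},\qquad
q(\lambda)=\begin{cases}2^{K-2}+1&\text{if }\lambda_1=\dots=\lambda_K,\\ 2^{K-1}+1&\text{otherwise.}\end{cases}
\end{equation}
The rate $\eps_n(r)$ means that accuracy $\eps$ costs $\eps^{-d/\beta-2r}$ observations. Ordinary regression corresponds to $r=1$. We measure error by the Wasserstein distance between the estimated and true mixing measures $\sum_k\lambda_k\delta_{m_k(x)}$, integrated over $x$.

\paragraph*{Contributions}
\begin{enumerate}
\item \emph{Vanilla mixtures} (Section~\ref{sec:model}): The first $r(\lambda)$ moments determine every $K$-atomic measure with weights $\lambda$, and the first $r(\lambda)-1$ do not.
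\item \emph{Smooth regression functions} (Section~\ref{sec:smooth}): For $\beta>d/2$ and every $\lambda$, the minimax rate is $\eps_n(r(\lambda))$. Nothing is lost by not knowing $\lambda$, $G$ or the point of separation. The individual functions $m_k$ can be estimated uniformly if and only if all subset sums of $\lambda$ are distinct.
\item \emph{Rough regression functions} (Section~\ref{sec:rough}): For $\beta\le1$ and known $G$ and $\lambda$, the rate lies between $\eps_n(q(\lambda)-O(\beta/d))$ and $\eps_n(q(\lambda))$. For Lipschitz functions and distinct proportions, the sample complexity is therefore $\eps^{-d-(4K-2)}$ when $d=1$, but $\eps^{-d-(2^K+2)+O(1/d)}$ when $d$ is large.
\end{enumerate}

\paragraph*{Overview}
A natural strategy is to pool the observations near each $x$ and fit a finite mixture. Pooling blurs each atom, and a slightly blurred atom can hide a much larger displacement of the other atoms. We find that each new atom doubles the number of moments in which a displacement can be hidden. This is the source of $q(\lambda)$. When $d/\beta$ is large, the curves can oscillate so quickly that no estimator can undo the blur.

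Smooth curves allow one to avoid pooling. We compare moments by means of a test polynomial whose roots follow the curves as $x$ varies. The main difficulty is to choose these roots in a Lipschitz way, since the atoms change order at every intersection.

Section~\ref{sec:review} reviews earlier work and Section~\ref{sec:disc} lists what remains open. Proofs are in Appendix~\ref{app:proofs}, with standard tools in Appendix~\ref{app:tools}.

\paragraph*{Notation}
A weight vector has $K\ge2$ positive entries that sum to one. For $u\in\R^K$, let $V_{\lambda,u}=\sum_k\lambda_k\delta_{u_k}$ and $\mu_j(\lambda,u)=\sum_k\lambda_ku_k^j$. Let $g_{u,v}$ be the distribution function of $V_{\lambda,u}$ minus that of $V_{\lambda,v}$. With $W_1$ the 1-Wasserstein distance,
\begin{equation}\label{eq:basic}
W_\lambda(u,v):=W_1(V_{\lambda,u},V_{\lambda,v})=\|g_{u,v}\|_1,\qquad
j\int z^{j-1}g_{u,v}(z)\,dz=\mu_j(\lambda,v)-\mu_j(\lambda,u).
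\end{equation}
The closed $\beta$-H\"older ball of radius $L$ on $\X=[0,1]^d$ is $\Hol(L)$. Its members are bounded by $L$, and $\beta=1$ means Lipschitz. Positive constants $c,C$ never depend on $n$.

\section{Review of previous work}\label{sec:review}

\paragraph*{Nonparametric regression functions}
\citet{HLW} study transversal curves with Gaussian errors and obtain asymptotics at a fixed $x$. \citet{KL} derive identifiability from variation in the covariate, and obtain polynomial rates at a fixed two-component model. \citet{BNV} treat two components with symmetric errors. The closest work is \citet{AY}, who prove uniform $L^1$ consistency through intersections. The bounds in their proofs decay no faster than a power of $\log n$, and their estimator needs to be given the point of separation.

\paragraph*{Finite mixtures}
With unrestricted weights, the minimax rate for a $K$-atomic mixing measure is $n^{-1/(4K-2)}$ \citep{HK,WY}. We use the moment comparison framework of \citet{WY}, and we group atoms by scale as \citet{HK} do. For two Gaussian components with known weights, it is known that equal and unequal weights behave differently, with rates $n^{-1/4}$ and $n^{-1/6}$; see \citet{HFG,MH} and the references there.

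For general $K$ and known weights, \citet{LAR} show that $K$ moments generically leave finitely many solutions. \citet{KMMP} bound the number of moments needed when the atoms lie on a lattice. \citet{YL} use the gap between subset sums of known masses to assign labels to atoms, as we do in Corollary~\ref{cor:labels}(a). We have not found the exact exponent for a general weight vector in the literature, even without covariates.

\paragraph*{Vanilla nonparametric mixtures}
When each component has its own $G_k$, learning the components requires superpolynomially many samples \citep{TA}. Our polynomial rates rely on the fact that all components of \eqref{eq:model} share one $G$.

\section{Model assumptions and identifiability}\label{sec:model}

\subsection{Model assumptions}

We observe $n$ independent pairs $(X_i,Y_i)$ from \eqref{eq:model}. The design density $p_X$ is fixed, and is bounded above and away from zero on $\X$. As in \citet{AY}, $K$ and $\sigma$ are known. Fix $D,L,\lambda_0,\xi>0$, and let $\U$ be the set of all $\vartheta=(G,\lambda,m)$ such that:
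\begin{enumerate}[label=(A\arabic*)]
\item $G$ has mean zero, $\diam\supp G\le D$, and $m_1,\dots,m_K\in\Hol(L)$.
\item $\lambda$ is a weight vector with $\lambda_0\le\lambda_1\le\dots\le\lambda_K$.
\item For some $x_0\in\X$, $\ \min_{j\ne k}|m_j(x_0)-m_k(x_0)|\ge2\diam\supp G+\xi$.
\end{enumerate}
For $\beta=d=1$, these are conditions (C1)--(C3) of \citet{AY}, except that the weights may coincide and $x_0$ is unknown. We drop their lower bound (C4) on the Fourier transform of $G$. We also drop their condition (C5), which limits the set on which two curves are close.

For the lower bounds, the curves must be able to meet. Fix a smooth $\chi_0$ that vanishes on $\X_0=[0,\frac12]^d$ and equals $1$ at $(1,\dots,1)$, and put $m^0_k=2k(D+\xi)\chi_0$. We take $L\ge1$ large enough that every $m_k^0$ lies in $\Hol(L/2)$. Then $m^0+w$ satisfies (A1) and (A3) whenever $w\in\Hol(L/2)^K$ and $\|w\|_\infty\le\xi/2$.

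The minimax risk of an oracle that knows $G$ and $\lambda$ is
\[
\risk(G,\lambda)=\inf_{\wh V}\ \sup_{m:\,(G,\lambda,m)\in\U}\ \E\int_\X W_1(\wh V_x,V_{\lambda,m(x)})\,dx,
\]
where $\wh V_x$ may be any probability measure computed from the data.

\subsection{Identifiability from moments}

Put $s_k=\lambda_k$ and $s_{K+k}=-\lambda_k$. For $A\subset[2K]=\{1,\dots,2K\}$, let $s(A)=\sum_{a\in A}s_a$. A chain $A_1\subset\dots\subset A_r$ is \emph{alternating} if $s(A_1),\dots,s(A_r)$ are nonzero and alternate in sign. Formally, $r(\lambda)$ is the largest length of an alternating chain.

\begin{thm}\label{thm:mom}
Let $r=r(\lambda)$.
\begin{enumerate}[label=(\alph*)]
\item For $u,v\in[-L,L]^K$, we have $W_\lambda(u,v)^r\le C_{K,L}\max_{j\le r}|\mu_j(\lambda,u)-\mu_j(\lambda,v)|$.
\item There are $u,v\in\R^K$ with $V_{\lambda,u}\ne V_{\lambda,v}$ and $\mu_j(\lambda,u)=\mu_j(\lambda,v)$ for all $j<r$.
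\end{enumerate}
\end{thm}

It follows that a mixture without covariates, with $f$ and $\lambda$ known, has minimax rate $n^{-1/(2r(\lambda))}$. For the upper bound, fit $r$ estimated moments. For the lower bound, shrink the pair in (b) by the factor $cn^{-1/(2r)}$ and apply Lemma~\ref{lem:kl}.

\begin{prop}\label{prop:values}
We always have $K\le r(\lambda)\le2K-1$. If the smallest weight occurs only once, then $r(\lambda)=2K-1$. If $\lambda\propto(1,\dots,1,2,\dots,2)$ with $j$ twos, where $0\le j\le K-1$, then $r(\lambda)=K+j$.
\end{prop}

Thus distinct proportions, which \citet{AY} need in order to label the curves, always give the slowest rate for the mixing measure.

\section{Minimax estimation of smooth regression functions}\label{sec:smooth}

\begin{thm}\label{thm:smooth}
Let $\beta>d/2$. There is an estimator $\wh\vartheta=(\wh G,\wh\lambda,\wh m)$ such that, for every $\vartheta\in\U$ and every weight vector $\pi$,
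\begin{equation}\label{eq:upper}
\E\int_\X W_1\big(V_{\wh\lambda,\wh m(x)},V_{\lambda,m(x)}\big)\,dx\le C\Big(\eps_n(r(\pi))+\|\lambda-\pi\|_\infty^{1/r(\pi)}\Big).
\end{equation}
Moreover, $\E\|\wh\lambda-\lambda\|_\infty\le Cn^{-1/2}$, and $\E\|\phi_\sigma*\wh G-f\|_1\le C_an^{-a}$ for each $0<a<1/4$. These constants do not depend on $\vartheta$ or $\pi$. For every $G$ and $\lambda$ allowed by (A1) and (A2),
\[
\risk(G,\lambda)\asymp\eps_n(r(\lambda)).
\]
\end{thm}

Taking $\pi=\lambda$ shows that $\wh\vartheta$ matches the oracle. Other choices of $\pi$ show that the faster rates persist, at a given sample size, for weights close to the special ones.

\subsection{Nonexistence of uniformly consistent labels}

Let $\kappa(\lambda)$ be the smallest value of $|\sum_{k\in S}\lambda_k-\sum_{k\in S'}\lambda_k|$ over distinct $S,S'\subset[K]$.

\begin{cor}\label{cor:labels}
Let $\beta>d/2$.
\begin{enumerate}[label=(\alph*)]
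\item If $\kappa(\lambda)>0$, then $\E\max_k\|\wh m_k-m_k\|_1\le C\eps_n(2K-1)/\kappa(\lambda)$.
\item If $\kappa(\lambda)=0$, no estimator of $(m_1,\dots,m_K)$ is uniformly $L^1$ consistent up to a permutation, even when $G$ and $\lambda$ are known. For $d=1$, this remains true if the curves are required to have finitely many intersections.
\end{enumerate}
\end{cor}

For example, condition (C5) of \citet{AY} can be removed for $\lambda\propto(1,2,4)$, but not for $\lambda\propto(1,2,3)$.

\subsection{Construction of estimator}

Let $M_j^\vartheta(x)=\E_\vartheta[Y^j\mid X=x]$. We match these moments against a class of test functions. Let $\T$ consist of all products of $2K-1$ factors, each formed from at most $5K^2$ members of $\Hol(1)$ by taking maxima and minima. The class $\T$ contains $\Hol(1)$, is bounded by $1$, and is closed under multiplication by scalars in $[-1,1]$. Put
\[
\T(\rho)=\{\tau\in\T:\|\tau\|_2\le\rho\},\qquad \gamma=1-\frac d{2\beta},\qquad
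\mathcal R=\{1,\eps_n(K),\dots,\eps_n(2K-1)\}.
\]
We take $\wh\vartheta$ to be a measurable minimizer over $\U$ of
\[
\mathcal L_n(\vartheta')=\sum_{\rho\in\mathcal R}\rho^{-\gamma}\sum_{j\ge1}(j!)^{-3/4}\sup_{\tau\in\T(\rho)}\Big|\frac1n\sum_{i=1}^n\tau(X_i)\big(Y_i^j-M_j^{\vartheta'}(X_i)\big)\Big|.
\]
One exists because $\mathcal L_n$ is continuous and $\U$ is compact, under weak convergence of $G$ and uniform convergence of $(\lambda,m)$. The population version of the inner sum is
\[
\Delta_\rho(\vartheta,\vartheta')=\sum_{j\ge1}(j!)^{-3/4}\sup_{\tau\in\T(\rho)}\Big|\int\tau\,(M_j^\vartheta-M_j^{\vartheta'})\,p_X\Big|.
\]
The analysis rests on two deterministic facts.

\subsubsection{The error density and mixing proportions}

Write $\Gamma_G(\zeta)=\int e^{\zeta z}\,dG(z)$ for $\zeta\in\mathbb C$.

\begin{prop}\label{prop:stab}
For all $\vartheta,\vartheta'\in\U$,
\[
\|\lambda-\lambda'\|_\infty+\sup_{|\zeta|\le1/(4L)}|\Gamma_G(\zeta)-\Gamma_{G'}(\zeta)|\le C\Delta_1(\vartheta,\vartheta').
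\]
\end{prop}

The idea is that every zero of $\sum_k\lambda_ke^{\zeta m_k(x)}$ is a zero of the conditional moment generating function, whatever $G$ may be. Near a point of separation, finitely many of these zeros determine the weights and locations locally.

\subsubsection{The regression functions}

Call a function of $y=(u,v)\in\R^{2K}$ \emph{elementary} if it is formed from the coordinates $y_a$ and the differences $y_a-y_b$ by taking maxima and minima.

\begin{prop}\label{prop:cert}
Let $r=r(\lambda)$. There are polynomials $Q_{u,v}$ of degree at most $r-1$ such that
\[
\int Q_{u,v}\,g_{u,v}\ge c\,W_\lambda(u,v)^{r+1}\qquad\text{for }u,v\in[-L,L]^K.
\]
As a function of $(u,v)$, each coefficient of $Q_{u,v}$ is a sum of at most $C$ terms. Each term is a constant in $[-1,1]$ times a product of at most $r$ elementary functions, and is at most $CW_\lambda(u,v)$ in absolute value. Here $c$ and $C$ depend only on $K$ and $L$.
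\end{prop}

For a single pair $(u,v)$, it is classical to test against a polynomial that vanishes at the sign changes of $g_{u,v}$. These sign changes can appear and disappear as $(u,v)$ moves, so they cannot be used directly. We instead adapt a device from Boolean complexity: a function with few alternations along chains is a parity of few monotone functions \citep{Markov,BCOST}. Each monotone function supplies one elementary root.

Now substitute $u=m(x)$ and $v=\wh m(x)$, and write $W(x)=W_\lambda(u,v)$. The terms in Proposition~\ref{prop:cert} become bounded multiples of members of $\T$, and they are small wherever the error is small. This leads to an inequality of the form $\|W\|_{r+1}^{r+1}\lesssim n^{-1/2}\|W\|_2^\gamma$, whose solution is $\eps_n(r)$.

\section{Minimax estimation of rough regression functions}\label{sec:rough}

\begin{thm}\label{thm:rough}
Let $0<\beta\le1$ and $d\ge1$, and let $G,\lambda$ be allowed by (A1) and (A2). There is a constant $C_K$, depending only on $K$, such that for all large $n$,
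\[
c\,\eps_n\Big(\frac{q(\lambda)}{1+C_K\beta/d}\Big)\le\risk(G,\lambda)\le C\eps_n(q(\lambda)).
\]
Also $\risk(G,\lambda)\ge c\,\eps_n(r(\lambda))$.
\end{thm}

We have $q(\lambda)=r(\lambda)$ when $K=2$. The same holds when $K=3$ and the weights are either all equal or have a unique minimum. In these cases the theorem gives the exact rate in every dimension. For $K\ge4$ we always have $q(\lambda)>r(\lambda)$, so the rate of Theorem~\ref{thm:smooth} is unattainable when $d/\beta$ is large, whatever the weights. Here are the values for $K=4$.
\begin{center}
\begin{tabular}{lcccc}
\toprule
$\lambda$ proportional to&$(1,1,1,1)$&$(1,1,1,2)$&$(1,1,2,2)$&$(1,2,4,8)$\\
\midrule
$r(\lambda)$&4&5&6&7\\
rate for $\beta=d=1$&$n^{-1/9}$&$n^{-1/11}$&$n^{-1/13}$&$n^{-1/15}$\\
$q(\lambda)$&5&9&9&9\\
\bottomrule
\end{tabular}
\end{center}

\subsection{A toy example}

We first explain the doubling informally. Suppose a polynomial $Q$ of degree $p$ distinguishes two configurations near the origin, in the sense that $\int Qg_{u,v}\ne0$. Add to both an atom at a distant point $T$, and blur that atom slightly. Since $Q$ has size $T^p$ there, the blur overwhelms the signal. To suppress it, we multiply $Q$ by $(1-z/T)^p$, and the degree becomes $2p$. Two atoms need $p=1$ if their weights are equal and $p=2$ otherwise. After $K-2$ doublings, the degree is $q(\lambda)-1$.

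\subsection{Construction of estimator}

\begin{lemma}\label{lem:robust}
There is $c=c(\lambda)>0$ with the following property. Whenever $W=W_\lambda(u,v)>0$, some polynomial $Q$ of degree at most $q(\lambda)-1$ satisfies $\int Qg_{u,v}\ge cW$, and $|Q|\le1$ within distance $W$ of every $u_k$ and $v_k$.
\end{lemma}

Let $h_j^G$ be the polynomial of degree $j$ with $\int h_j^G(z+t)f(t)\,dt=z^j$ for all $z$. Its coefficients are polynomials in the moments of $f$. Write $q=q(\lambda)$ and $\mu(u)=(\mu_j(\lambda,u))_{j\le q}$. Partition $\X$ into cubes of side $b\asymp\eps_n(q)^{1/\beta}$, and put
\[
\mathcal K(u)=\operatorname{conv}\{\mu(u'):\|u'-u\|_\infty\le L(db)^\beta\}.
\]
In each cube, let $\wh\mu$ be the average of $(h_j^G(Y_i))_{j\le q}$, or zero if the cube is empty. Choose $\wh u\in[-L,L]^K$ to minimize the distance from $\wh\mu$ to $\mathcal K(\wh u)$. On that cube, set $\wh V_x=V_{\lambda,\wh u}$.

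\subsection{Hiding a displacement}

The lower bound uses two families of configurations. The parameter $t$ switches the displacement on, and averaging over $\upsilon$ produces the blur.

\begin{lemma}\label{lem:hide}
Relabel the weights so that $\lambda_1\ne\lambda_2$, unless they are all equal. There are $\alpha=\alpha(K)$ and constants $c,C$ depending on $\lambda$ such that, for every large $B$, there are maps $w^0,w^1:[0,1]^2\to\R^K$ with these properties.
\begin{enumerate}[label=(\roman*)]
\item Both maps are bounded by $CB^\alpha$, and $w^0(0,\cdot)=w^1(0,\cdot)$.
\item Their first two coordinates depend only on $t$, vanish at $t=0$, and are $C$-Lipschitz. Their other coordinates are $C/B$-Lipschitz and are at least $B$.
\item For each $t$, the measures $\int_0^1V_{\lambda,w^i(t,\upsilon)}\,d\upsilon$, $i=0,1$, share their first $q(\lambda)-1$ moments.
\item At $t=1$, the distribution functions of $\sum_{k\le2}\lambda_k\delta_{w_k^i}$, $i=0,1$, are at $L^1$ distance at least $c$.
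\end{enumerate}
\end{lemma}

We then replace $\upsilon$ by a random function of $x$ that oscillates between the design points. Hiding fine oscillations in the noise is a familiar idea in variance estimation \citep{WBCL}.

\section{Discussion}\label{sec:disc}

For smooth regression functions, the rate in \eqref{eq:model} is governed by the way the subset sums of the proportions interlace. For very rough functions, the limiting exponent depends only on whether the proportions are all equal, and it is exponential in $K$.

We have not located the transition between these regimes. Our constant $C_K$ is large, so Theorem~\ref{thm:rough} separates them only for large $d/\beta$. That theorem also takes $G$ and $\lambda$ as known. Finally, the estimators are not computationally efficient, and the constants in Proposition~\ref{prop:stab} and Lemma~\ref{lem:robust} come from compactness and are not explicit.

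\appendix
\section{Proofs}\label{app:proofs}

\subsection{A guide to the proofs}

Theorem~\ref{thm:mom}(a) uses Proposition~\ref{prop:cert}, whose proof is self-contained. Otherwise each proof uses only earlier proofs and Appendix~\ref{app:tools}.

The \emph{core} of a cube is the concentric cube with half its side. Given a partition of $\X_0$ into cubes $I$ of side $b$, we define $t_b:\X\to[0,1]$ as follows. On each $I$ it is a rescaled copy of one fixed smooth bump, equal to $1$ on the core and to $0$ near the boundary. Outside $\X_0$ it is zero.

\subsection{Proofs for Section~\ref{sec:model}}

\subsubsection{Proof of Theorem~\ref{thm:mom}}

By Proposition~\ref{prop:cert} and \eqref{eq:basic}, $W=W_\lambda(u,v)$ satisfies $cW^{r+1}\le CW\max_{j\le r}|\mu_j(\lambda,u)-\mu_j(\lambda,v)|$. This proves (a).

For (b), take an alternating chain $A_1\subset\dots\subset A_r$, and put $A_0=\emptyset$ and $A_{r+1}=[2K]$. Given $0=z_0<\dots<z_r=1$, define $y=(u,v)$ by $y_a=z_i$ for $a\in A_{i+1}\setminus A_i$. Then $g_{u,v}=s(A_i)$ on $[z_{i-1},z_i)$, and it vanishes elsewhere.

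For $a<b$, let $\nu_{a,b}$ be the signed measure that represents the divided difference at $z_a,\dots,z_b$. It annihilates polynomials of degree less than $b-a$. Put $d_i^{a,b}=(-1)^{b-i}\nu_{a,b}([z_i,\infty))$. It suffices to choose the $z_i$ so that $(d_i^{0,r})_{i=1}^r$ is proportional to $(|s(A_i)|)_{i=1}^r$. Indeed, $V_{\lambda,u}-V_{\lambda,v}$ is then a nonzero multiple of $\nu_{0,r}$.

Let $\ell_i=z_i-z_{i-1}$. The recursion for divided differences gives
\[
d_i^{b-1,b}=\frac{\mathbf 1\{i=b\}}{\ell_i},\qquad
d_i^{a,b}=\frac{d_i^{a+1,b}+d_i^{a,b-1}}{z_b-z_a}\quad(b-a\ge2).
\]
So $d_i^{0,r}$ is $1/\ell_i$ times a nonempty sum of products of factors $1/(z_b-z_a)$ with $a<i\le b$. Each denominator lies in $[\ell_i,1]$. Hence $\varphi_i(\ell)=1/d_i^{0,r}$ is positive and continuous on the part of the closed simplex where $\ell_i>0$, and $\varphi_i(\ell)\le\ell_i$. It extends continuously by zero to $\ell_i=0$.

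The map $\ell\mapsto\varphi(\ell)/\sum_i\varphi_i(\ell)$ is continuous and sends every face of the simplex into itself. By a standard consequence of Brouwer's theorem, it is onto. Take a preimage of the point proportional to $(1/|s(A_i)|)_i$. All its coordinates are positive, so it provides the required $z_i$. \qed

\subsubsection{Proof of Proposition~\ref{prop:values}}

The sets in an alternating chain are distinct, nonempty and proper, so $r\le2K-1$. Starting from a level balance, the two copies of one weight can be loaded so as to tip it to either side and level it again. This gives $r\ge K$.

If $\lambda_1$ is the unique minimum, load in the order $+\lambda_1,-\lambda_2,+\lambda_2,\dots,-\lambda_K,+\lambda_K,-\lambda_1$. The first $2K-1$ partial sums alternate in sign.

For the last claim, use this order for one light weight and the $j$ heavy ones, which gives $2j+1$ tips. Each other light weight adds one tip, so $r\ge K+j$. Conversely, in units of the light weight, the partial sums form an integer path from $0$ to $0$ with total variation $2(K+j)$. A path with $r$ alternating nonzero values has variation at least $2r$. \qed

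\subsection{Proofs for Section~\ref{sec:smooth}}

\subsubsection{Proof of Proposition~\ref{prop:stab}}

Suppose that the ratio of the left side to $\Delta_1$ tends to infinity along pairs $(\vartheta_i,\vartheta_i')$. The left side is bounded, so $\Delta_1\to0$. Pass to a subsequence with $\vartheta_i\to\vartheta$ and $\vartheta_i'\to\vartheta'$ in $\U$.

\emph{Step 1: The limits.} Testing against a small multiple of $M_j^\vartheta-M_j^{\vartheta'}$ shows that this function vanishes, for each $j$. Hence $G*V_{\lambda,m(x)}=G'*V_{\lambda',m'(x)}$ for all $x$.

We now argue as \citet{AY} do for different points of separation. By symmetry, assume $\diam\supp G'\le\diam\supp G$. Let $x_0$ satisfy (A3) for $\vartheta$. The $K$ sets $m_k(x_0)+\supp G$ are more than $\diam\supp G'$ apart. Each set $m_k'(x_0)+\supp G'$ therefore lies in one of them, and this assignment is onto, hence bijective. Comparing masses and means gives $G'=G$, $\lambda'=\lambda$ and $m'(x_0)=m(x_0)$, after relabeling $\vartheta'$. Relabel each $\vartheta_i'$ in the same way. Since the weights were sorted, this cannot decrease the left side of the claimed inequality.

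\emph{Step 2: Injectivity of the derivative.} For $\theta=(\lambda,u)\in\R^{2K}$, put $E_\theta(\zeta)=\sum_k\lambda_ke^{\zeta u_k}$. Let $\theta_*=(\lambda,m(x_0))$ and $E=E_{\theta_*}$. In this step, write $u=m(x_0)$ and index so that $u_1<\dots<u_K$. The derivative of $E_\theta$ at $\theta_*$ in a direction $\dot\theta\in\mathbb C^{2K}$ is
\[
\dot E(\zeta)=\sum_k(\dot\lambda_k+\lambda_k\dot u_k\zeta)e^{\zeta u_k}.
\]
We claim that if $\dot E(0)=\dot E'(0)=0$ and $\Gamma_G\dot E/E$ is entire, then $\dot\theta=0$.

Let $[a_-,a_+]$ be the convex hull of $\supp G$. By (A3), we can choose $a$ with $a_+<a<a_-+u_2-u_1$. Choose an affine function $\ell$ such that $\dot E-\ell E$ has no term in $e^{\zeta u_1}$. Then
\[
H(\zeta)=e^{-a\zeta}\,\Gamma_G(\zeta)\,\big(\dot E(\zeta)-\ell(\zeta)E(\zeta)\big)/E(\zeta)
\]
is entire. For $R$ large, the last term of $E$ dominates on $\Re\zeta\ge R$ and the first dominates on $\Re\zeta\le-R$. On these two half-planes we get, respectively,
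\[
|H(\zeta)|\le C(1+|\zeta|)e^{(a_+-a)\Re\zeta},\qquad |H(\zeta)|\le C(1+|\zeta|)e^{(a_-+u_2-u_1-a)\Re\zeta}.
\]
An entire quotient of functions of finite order has finite order. The Phragm\'en--Lindel\"of theorem, applied to $H(\zeta)/(\zeta+2R)$ on $|\Re\zeta|\le R$, therefore gives $|H|\le C(1+|\zeta|)$ everywhere. So $H$ is affine. It tends to zero along the real axis, so $H=0$ and $\dot E=\ell E$. The conditions at the origin force $\ell=0$. Thus $\dot E=0$ and $\dot\theta=0$.

Consider the linear functionals of $\dot\theta$ given by
\begin{equation}\label{eq:func}
\dot E(0),\qquad\dot E'(0),\qquad\oint\zeta^j\,\Gamma_G\dot E/E\,d\zeta,
\end{equation}
where $j\ge0$ and the contour is any centered circle avoiding the zeros of $E$. If all the integrals vanish, then $\Gamma_G\dot E/E$ has no poles. So the common kernel is trivial, and finitely many of the functionals already have trivial common kernel. Fix such a finite family.

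\emph{Step 3: A smooth inverse.} Let $\theta,\theta'$ be near $\theta_*$, with weights summing to one. Put
\[
J=E_{\theta'}-E_\theta,\qquad\Psi=\Gamma_{G_i'}E_{\theta'}-\Gamma_{G_i}E_\theta.
\]
Since $G_i,G_i'$ are centered and $\Gamma_{G_i'}-\Gamma_{G_i}$ is entire,
\[
J(0)=0,\qquad J'(0)=\Psi'(0),\qquad\oint\zeta^j\,\Gamma_{G_i'}J/E_\theta\,d\zeta=\oint\zeta^j\,\Psi/E_\theta\,d\zeta.
\]
Write $J=(\theta'-\theta)\cdot\int_0^1\nabla_\theta E_{\theta+t(\theta'-\theta)}\,dt$. The left sides then form a vector $\mathbf A_i(\theta,\theta')(\theta'-\theta)$. As $i\to\infty$ and $\theta,\theta'\to\theta_*$, the matrix $\mathbf A_i$ tends to the injective matrix of \eqref{eq:func}. So on a fixed neighborhood, and for large $i$, the left inverse $(\mathbf A_i^*\mathbf A_i)^{-1}\mathbf A_i^*$ has derivatives of each order bounded uniformly in $i$.

Express $\Psi'(0)$ by Cauchy's formula. Each coordinate of $\theta'-\theta$ is now a sum of boundedly many terms
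\begin{equation}\label{eq:rep}
\int k_i(\zeta;\theta,\theta')\,\Psi(\zeta)\,d\nu(\zeta).
\end{equation}
Here $\nu$ is a probability measure on a fixed disc, and the derivatives of $k_i$ in $(\theta,\theta')$ are bounded uniformly in $i$ and $\zeta$. On $|\zeta|\le1/(4L)$ we have $|E_\theta|\ge\frac12$ and $\Gamma_{G_i'}-\Gamma_{G_i}=(\Psi-\Gamma_{G_i'}J)/E_\theta$. So the values of $\Gamma_{G_i'}-\Gamma_{G_i}$ on that disc have the same kind of representation, with uniform bounds.

\emph{Step 4: Averaging over $x$.} Take $\theta=(\lambda_i,m_i(x))$ and $\theta'=(\lambda_i',m_i'(x))$ for $x$ in a small fixed neighborhood of $x_0$. The quantities to be bounded do not depend on $x$, while
\[
\Psi(\zeta)=e^{-\sigma^2\zeta^2/2}\sum_{j\ge1}\frac{\zeta^j}{j!}\big(M_j^{\vartheta_i'}-M_j^{\vartheta_i}\big)(x).
\]
Integrate \eqref{eq:rep} against $\chi p_X$, where $\chi\ge0$ is a nonzero smooth bump supported in that neighborhood. As functions of $x$, the real and imaginary parts of $\chi k_i$ lie in $\Hol(C)\subset C\T$. Also $|\zeta|^j/j!\le C(j!)^{-3/4}$ on the fixed disc. Each integrated term is therefore at most $C\Delta_1(\vartheta_i,\vartheta_i')$, which is a contradiction. \qed

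\subsubsection{Proof of Proposition~\ref{prop:cert}}

Write $y=(u,v)$, $g=g_{u,v}$ and $W=\|g\|_1$. With $A(z)=\{a:y_a\le z\}$, we have $g(z)=s(A(z))$. If $s(A)\ne0$, the interval $\{z:A(z)=A\}$ has length
\[
\ell_A(y)=\max\Big(0,\ \min_{a\in A,\,b\notin A}(y_b-y_a)\Big).
\]
This is an elementary function, and $\sum_A|s(A)|\ell_A=W$.

Fix $A$ with $s(A)\ne0$. For $S\supset A$, let $N^+(S)$ be the largest $i$ for which there is an alternating chain $A=A_0\subset\dots\subset A_i$ with $A_i\subset S$. For $S\subset A$, let $N^-(S)$ be the largest $i$ for which there is an alternating chain $A=A_0\supset\dots\supset A_i$ with $A_i\supset S$. Then $N^+$ is increasing, $N^-$ is decreasing, and $N^\pm(A)=0$. Moreover,
\begin{equation}\label{eq:parity}
(-1)^{N^\pm(S)}s(A)s(S)\ge0,
\end{equation}
since otherwise $S$ could be appended to a longest chain. Put $n^+=N^+([2K])$ and $n^-=N^-(\emptyset)$. Joining two chains at $A$ shows that $n^++n^-\le r-1$. Define
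\[
t_i^+=\min_{\substack{S\supset A\\N^+(S)\ge i}}\ \max_{a\in S}y_a,\qquad
t_i^-=\max_{\substack{S\subset A\\N^-(S)\ge i}}\ \min_{a\notin S}y_a,\qquad
Q_A(z)=\prod_{i=1}^{n^+}(t_i^+-z)\prod_{i=1}^{n^-}(z-t_i^-).
\]
The index sets do not depend on $y$, so the roots $t_i^\pm$ are elementary functions of $y$.

Suppose that $\ell_A(y)>0$, and choose $z_0$ with $A(z_0)=A$. By monotonicity,
\[
t_i^+\le z\iff N^+(A(z))\ge i\quad(z\ge z_0),\qquad
t_i^->z\iff N^-(A(z))\ge i\quad(z\le z_0).
\]
In particular, every $t_i^-$ is at most $z_0$ and every $t_i^+$ exceeds $z_0$. Away from the roots, the number of negative factors of $Q_A(z)$ is thus $N^+(A(z))$ for $z\ge z_0$, and $N^-(A(z))$ for $z\le z_0$. By \eqref{eq:parity}, $s(A)Q_Ag\ge0$ everywhere.

The points within $W/(4r)$ of a root of $Q_A$ have measure at most $W/2$. Since $|g|\le1$ and $W\le2L$,
\[
\int|Q_Ag|\ge\frac W2\Big(\frac W{4r}\Big)^{n^++n^-}\ge cW^r.
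\]
Set $Q_{u,v}=\sum_{A:\,s(A)\ne0}s(A)\ell_AQ_A$. Then $\int Q_{u,v}\,g\ge cW^r\sum_A|s(A)|\ell_A=cW^{r+1}$. Each coefficient is a sum of terms, each equal to $\pm s(A)\ell_A$ times at most $r-1$ roots. As $|s(A)|\ell_A\le W$ and $|t_i^\pm|\le L$, these terms are at most $CW$ in absolute value. \qed

\subsubsection{Proof of Theorem~\ref{thm:smooth}}

\emph{Upper bound.} Let $P$ be the law of $(X,Y)$ and $P_n$ the empirical measure. Put
\[
Z=\sum_{\rho\in\mathcal R}\rho^{-\gamma}\sum_{j\ge1}(j!)^{-3/4}\sup_{\tau\in\T(\rho),\,\vartheta'\in\U}\big|(P_n-P)\,\tau(X)\big(Y^j-M_j^{\vartheta'}(X)\big)\big|.
\]
Every $\rho\in\mathcal R$ is at least $n^{-1/4}$, because $K\ge2$. So Lemma~\ref{lem:max} gives $\E Z\le Cn^{-1/2}$. Writing $\Delta_\rho=\Delta_\rho(\vartheta,\wh\vartheta)$, we have
\begin{equation}\label{eq:basicineq}
\sum_{\rho\in\mathcal R}\rho^{-\gamma}\Delta_\rho\le\mathcal L_n(\wh\vartheta)+Z\le\mathcal L_n(\vartheta)+Z\le2Z.
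\end{equation}

Proposition~\ref{prop:stab} now gives $\|\wh\lambda-\lambda\|_\infty\le CZ$. By Cauchy's estimates and the bound on the supports, the $j$th moments of $\wh G$ and $G$ differ by at most $C^j\min(j!Z,1)\le C^j(j!Z)^{2a}$. The Hermite expansion of $\phi_\sigma(y-z)$ then gives, for $a<1/4$,
\[
\|\phi_\sigma*\wh G-f\|_1\le\sum_{j\ge1}C^j(j!Z)^{2a}/\sqrt{j!}\le C_aZ^{2a}.
\]
Taking expectations proves the bounds for $\wh\lambda$ and $\wh G$.

Next put $r=r(\pi)$, $\eps=\eps_n(r)$ and $W(x)=W_\pi(m(x),\wh m(x))$. Let $h_{ji}^G$ be the coefficients of the polynomial $h_j^G$ of Section~\ref{sec:rough}. Then $\mu_j(\lambda,m)=\sum_{i\le j}h_{ji}^GM_i^\vartheta$, and the same identity holds for $\wh\vartheta$. Hence, for $j\le r$ and uniformly in $x$,
\begin{equation}\label{eq:transfer}
\mu_j(\pi,m)-\mu_j(\pi,\wh m)=\sum_{i=1}^jh_{ji}^G\big(M_i^\vartheta-M_i^{\wh\vartheta}\big)+O(Z+\|\lambda-\pi\|_\infty).
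\end{equation}
Apply Proposition~\ref{prop:cert} with weights $\pi$ at $(u,v)=(m(x),\wh m(x))$. Each term of each coefficient equals $(2L)^{2K-1}\tau(x)$ for some $\tau\in\T$ with $|\tau|\le CW$. Note that $\tau/(1+\|\tau\|_2/\eps)\in\T(\eps)$. Integrating against $p_X$, and using \eqref{eq:basic} and \eqref{eq:transfer}, we obtain
\[
\int W^{r+1}\le C(1+\|W\|_2/\eps)\Delta_\eps+C\|W\|_1(Z+\|\lambda-\pi\|_\infty).
\]
By \eqref{eq:basicineq}, $\Delta_\eps\le2\eps^\gamma Z$. Also $\eps^{\gamma-1}=\sqrt n\,\eps^r\ge1$. So $\overline W=\|W\|_{r+1}$ satisfies
\[
\overline W^{\,r+1}\le C(\eps+\overline W)\big(\sqrt nZ\eps^r+\|\lambda-\pi\|_\infty\big).
\]
Considering the cases $\overline W\le\eps$ and $\overline W>\eps$, and then applying Jensen's inequality, gives
\begin{equation}\label{eq:W}
\E\overline W\le C\big(\eps+\|\lambda-\pi\|_\infty^{1/r}\big).
\end{equation}
The loss in \eqref{eq:upper} is at most $\overline W+C\|\wh\lambda-\lambda\|_\infty+C\|\lambda-\pi\|_\infty$. This proves \eqref{eq:upper}.

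\emph{Lower bound.} This part holds for all $\beta>0$. Let $r=r(\lambda)$, and let $u^0,u^1$ be the pair from Theorem~\ref{thm:mom}(b). Partition $\X_0$ into cubes $I$ of side $b\asymp\eps_n(r)^{1/\beta}$, and put $\eta=c_0b^\beta$. Given a binary vector $\omega=(\omega_I)$, let $m=m^0+\eta\,t_b\,u^{\omega_I}$ on $I$, and $m=m^0$ outside $\X_0$. For small $c_0$, these models lie in $\U$.

By Lemma~\ref{lem:kl}, changing one coordinate of $\omega$ gives sample laws with Kullback--Leibler divergence at most $Cnb^d\eta^{2r}\le Cc_0^{2r}$. For small $c_0$, Pinsker's inequality and Lemma~\ref{lem:assouad} yield $\risk(G,\lambda)\ge c\eta$. \qed

\subsubsection{Proof of Corollary~\ref{cor:labels}}

For $z$ strictly between $u_k$ and $v_k$, the sets $\{j:u_j\le z\}$ and $\{j:v_j\le z\}$ differ, so $|g_{u,v}(z)|\ge\kappa(\lambda)$. Thus $\kappa(\lambda)\|u-v\|_\infty\le W_\lambda(u,v)$. Part (a) follows from \eqref{eq:W} with $\pi=\lambda$.

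For (b), take distinct sets $S,S'$ of equal weight, and a small nonzero smooth bump $\chi$ supported in $\X_0$. The models $m^0+\chi\mathbf 1_S$ and $m^0+\chi\mathbf 1_{S'}$ generate the same law. They are not permutations of each other, since they agree at a point where all $K$ curves are distinct.

When $d=1$, add the constant $k\eta$ to the $k$th curve of both models. By Sard's theorem, both have finitely many intersections for almost every $\eta$. For fixed $n$ and $\eta\to0$, their sample laws merge in total variation, while their curves stay a fixed $L^1$ distance apart. \qed

\subsection{Proofs for Section~\ref{sec:rough}}

\subsubsection{Proof of Lemma~\ref{lem:robust}}

The statement is invariant under translation and scaling. If it fails, there is a sequence of points $y=(u,v)$ with $W=1$ along which the best value of $\int Qg_{u,v}$ tends to zero. We will construct polynomials of the allowed degree that are uniformly bounded within distance $1$ of the atoms, and for which $\int Qg_{u,v}$ has a nonzero limit. After normalization, this is a contradiction.

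\emph{Clusters.} Pass to a subsequence on which every $y_a-y_b$ converges in $[-\infty,\infty]$. Put $a$ and $b$ in the same cluster if the limit is finite. Between consecutive clusters, $g_{u,v}$ takes a fixed value on an interval whose length tends to infinity. That value must be zero. So each cluster $\mathcal C$ has $s(\mathcal C)=0$, and in particular has at least two points.

Center each cluster at one of its points. The part of $g_{u,v}$ on that cluster then converges in $L^1$, with uniformly bounded support. Call the cluster \emph{active} if the limit is nonzero. Since $W=1$, some cluster is active. The \emph{order} of an active cluster is the least $p$ for which the $p$th moment of its limit is nonzero.

A limit of order $p$ changes sign at least $p$ times. Its cluster therefore has at least $p+2$ points. If the weights are equal, it has at least $2p+2$ points, by the total variation argument in the proof of Proposition~\ref{prop:values}.

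\emph{The polynomial.} Choose an active cluster of least order $p_0$, and translate its center to the origin. On a further subsequence, the other centers satisfy $|T_1|\le\dots\le|T_J|$, and all tend to infinity in modulus. Put
\[
Q(z)=z^{p_0}\prod_{l=1}^J(1-z/T_l)^{p_l},\qquad p_l=p_0+\dots+p_{l-1}\quad(l\ge2).
\]
Here $p_1=p_0$ if $p_0\ge1$ and the cluster at $T_1$ is inactive, and $p_1=p_0+1$ otherwise. In both cases $p_1\ge1$.

On bounded sets, $Q(z)\to z^{p_0}$ uniformly. At bounded distance from $T_l$, the factors with index above $l$ are bounded, so
\[
|Q|\le C|T_l|^{p_0+\dots+p_{l-1}-p_l}\prod_{1\le i<l}|T_i|^{-p_i}.
\]
This tends to zero unless $l=1$ and $p_1=p_0$. In that case it is bounded, and the cluster is inactive. Hence $Q$ is bounded near all the atoms, and $\int Qg_{u,v}$ tends to the nonzero $p_0$th moment of the chosen cluster.

\emph{The degree.} There are two cases.
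\begin{enumerate}[label=(\roman*)]
\item Suppose $J=0$ or $p_1=p_0$. Then $\deg Q=2^Jp_0$. Counting the $2K$ points gives $J\le K-1-\lceil p_0/2\rceil$. Since $p_0\le2^{\lceil p_0/2\rceil}$, we get $\deg Q\le2^{K-1}$. For equal weights, $J\le K-1-p_0$ and $p_0\le2^{p_0-1}$, so $\deg Q\le2^{K-2}$.
\item Otherwise $\deg Q=2^{J-1}(2p_0+1)$. Either $p_0=0$, or the cluster at $T_1$ is active and has order at least $p_0$. So the clusters at $0$ and $T_1$ each have at least $p_0+2$ points. Thus $J-1\le K-2-p_0$, and $\deg Q\le2^{K-2}(2p_0+1)2^{-p_0}\le2^{K-1}$. For equal weights, $J-1\le K-2-2p_0$, and $\deg Q\le2^{K-2}(2p_0+1)4^{-p_0}\le2^{K-2}$.
\end{enumerate}
In every case, $\deg Q\le q(\lambda)-1$. \qed

\subsubsection{Proof of Lemma~\ref{lem:hide}}

Write $q=q(\lambda)$. Let $p_0=1$ for equal weights and $p_0=2$ otherwise. For $1\le l\le K-2$, put
\[
p_l=p_0+\dots+p_{l-1},\qquad T_l=B^{p_l+1}\prod_{1\le i<l}T_i^{p_i}.
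\]
Then $\sum_{l=0}^{K-2}p_l=q-1$. Every $T_l$ is at most $B^\alpha$ for some $\alpha=\alpha(K)$, and $T_l\ge B^2T_{l-1}$ with $T_0=1$. Let $\mathcal Z_l=\{T_l+i/(2p_lB):1\le i\le p_l\}$, and let $\mathcal Z=\bigcup_l\mathcal Z_l$. For $a\in\mathcal Z$, define
\[
\Omega(z)=\prod_{a'\in\mathcal Z}\Big(1-\frac z{a'}\Big),\qquad
P_a(z)=\Big(\frac za\Big)^{p_0}\prod_{a'\in\mathcal Z\setminus\{a\}}\frac{z-a'}{a-a'}.
\]
Their degrees are $q-1-p_0$ and $q-2$. For $a\in\mathcal Z_l$ and bounded $z$, the factors of $P_a$ from the later groups are bounded, so
\begin{equation}\label{eq:lagrange}
|P_a(z)|\le CT_l^{-p_0}(BT_l)^{p_l-1}\prod_{1\le i<l}(T_i/T_l)^{p_i}=CB^{-2}.
\end{equation}

\emph{The first two atoms.} Let $v^1=(\lambda_2,-\lambda_1)$. Let $v^0=0$ if $p_0=1$, and $v^0=-v^1$ if $p_0=2$. The two-atom measures with weights $\lambda_1,\lambda_2$ at $v^0$ and at $v^1$ are different, but share their first $p_0$ moments. Consider the following equations in $v\in\R^2$:
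\begin{equation}\label{eq:ift}
\sum_{k=1}^2\lambda_k\int_{v_k^0}^{v_k}z^j\,\Omega(tz)\,dz=0,\qquad0\le j<p_0.
\end{equation}
If $\Omega$ is replaced by $1$, then $v^1$ is a solution, and the Jacobian $(\lambda_k(v_k^1)^j)_{j,k}$ has rank $p_0$. The coefficients of $\Omega(t\,\cdot)-1$, and their derivatives in $t$, are $O(1/B)$. The implicit function theorem, with these coefficients as parameters, gives a solution $v(t)=v^1+O(1/B)$ with $|v'(t)|\le C$.

Take the first two coordinates of $w^0$ and $w^1$ to be $tv^0$ and $tv(t)$. Then (iv) holds for large $B$. Let $g_t$ be the distribution function of the first two-atom measure minus that of the second. It has bounded support, vanishes at $t=0$, and is $C$-Lipschitz in $t$ as an element of $L^1$. By \eqref{eq:ift}, $\int z^j\Omega g_t=0$ for $j<p_0$. By \eqref{eq:lagrange}, $c_a(t)=\int P_ag_t$ is $CB^{-2}$-Lipschitz, and $c_a(0)=0$.

\emph{The other atoms.} Fix a smooth $\Lambda$ supported in $[-\frac12,\frac12]$, with integral $1$ and vanishing moments of orders $1,\dots,q$. Put $\Lambda_a(z)=B\Lambda(B(z-a))$. Let $F_l$ be the uniform distribution function on $[T_l-1/B,T_l+1/B]$, and put
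\[
F_{l,t}=F_l+\lambda_{l+2}^{-1}\sum_{a\in\mathcal Z_l}c_a(t)\Lambda_a.
\]
The perturbation is supported in that interval. Its derivative in $z$ is $O(1)$, and it is $C/B$-Lipschitz in $t$. For large $B$, therefore, $F_{l,t}$ is a distribution function with density at least $B/4$ on the interval. Its inverse is $C/B$-Lipschitz in $(t,\upsilon)$. Set $w_{l+2}^0(t,\upsilon)=F_l^{-1}(\upsilon)$ and $w_{l+2}^1(t,\upsilon)=F_{l,t}^{-1}(\upsilon)$. This gives (i) and (ii).

\emph{The moments.} The distribution functions of the two measures in (iii) differ by $g_t-\sum_ac_a(t)\Lambda_a$. For a polynomial $Q$ of degree at most $q-2$,
\[
\int Q\Big(g_t-\sum_ac_a(t)\Lambda_a\Big)=\int\Big(Q-\sum_aQ(a)P_a\Big)g_t.
\]
The polynomial on the right vanishes on $\mathcal Z$ and has degree at most $q-2$. It is thus $\Omega$ times a polynomial of degree less than $p_0$, and the integral is zero. Integration by parts gives (iii). \qed

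\subsubsection{Proof of Theorem~\ref{thm:rough}}

\emph{Upper bound.} Let $u,v\in[-L,L]^K$ have $W=W_\lambda(u,v)\ge C_0b^\beta$, and take $Q$ from Lemma~\ref{lem:robust}. If $C_0$ is large, moving each atom by at most $L(db)^\beta$ changes $\int Qg_{u,v}$ by at most $cW/2$. Since $|Q|\le1$ on an interval of length $2W$, the coefficients of $Q$ are $O(W^{1-q})$. By \eqref{eq:basic}, $Q$ defines a linear functional of the moments, and it separates the two convex hulls:
\[
\operatorname{dist}(\mathcal K(u),\mathcal K(v))\ge cW^q.
\]
Fix a cube $I$, and let $u$ be the value of $m$ at its center. Then $\bar\mu=\E[\mu(m(X))\mid X\in I]$ lies in $\mathcal K(u)$, and $\E|\wh\mu-\bar\mu|\le C(nb^d)^{-1/2}$. By the choice of $\wh u$, we have $\operatorname{dist}(\mathcal K(u),\mathcal K(\wh u))\le2|\wh\mu-\bar\mu|$. So for $x\in I$,
\[
\E W_\lambda(m(x),\wh u)\le Cb^\beta+C(nb^d)^{-1/(2q)}\le C\eps_n(q).
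\]

\emph{Lower bound.} The bound $c\,\eps_n(r(\lambda))$ was proved with Theorem~\ref{thm:smooth}. For the other, put $q'=q/(1+6q\alpha\beta/d)$. Partition $\X_0$ into cubes $I$ of side $b\asymp\eps_n(q')^{1/\beta}$, and set
\[
N=nb^d,\qquad B=N^{3\beta/d},\qquad h=bB^{-1/\beta},\qquad\eta=c_0b^\beta.
\]
Then $N\asymp b^{-2q'\beta}\to\infty$, and
\begin{equation}\label{eq:budget}
N(\eta B^\alpha)^{2q}\le Cc_0^{2q},\qquad n^2b^dh^d=1/N.
\end{equation}

Fix a Lipschitz $\chi$ that equals $1$ on $[0,1]^d$ and is supported in $[-1,2]^d$. Let $(U_\iota)_{\iota\in\mathbb Z^d}$ be independent and uniform on $[0,1]$, and define
\[
U(x)=2\operatorname{dist}\Big(\sum_\iota U_\iota\,\chi(x/h-\iota),\ \mathbb Z\Big).
\]
At each $x$, some $U_\iota$ has coefficient $1$. So the sum is uniform modulo $1$, and $U(x)$ is uniform on $[0,1]$. The field $U$ is $C/h$-Lipschitz. Points at sup-distance more than $3h$ involve disjoint sets of the $U_\iota$.

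Given $\omega$, use Lemma~\ref{lem:hide} to set
\[
m(x)=m^0(x)+\eta\,w^{\omega_I}\big(t_b(x),U(x)\big)\qquad(x\in I),
\]
and use $w^0$ outside $\X_0$. By (i), the perturbation is continuous across the cubes. By (ii), its first two coordinates have oscillation $O(\eta)$ and Lipschitz constant $O(\eta/b)$. The others have oscillation $O(\eta/B)$ and Lipschitz constant $O(\eta/(Bh))$. Since $Bh^\beta=b^\beta$, all have H\"older seminorm $O(c_0)$. The supremum norm is $O(\eta B^\alpha)$, which tends to zero by \eqref{eq:budget}. So these models lie in $\U$ for small $c_0$ and large $n$.

Let $\omega,\omega'$ differ only at $I$, and average the sample laws over $U$. By \eqref{eq:budget}, with probability at least $1-C/N$, no design point in $I$ is within $3h$ of any other design point. Condition on such a design. The responses in $I$ are then independent of each other and of the remaining responses. The remaining responses have the same joint law under $\omega$ and $\omega'$.

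By (iii) and Lemma~\ref{lem:kl}, each response in $I$ contributes at most $C(\eta B^\alpha)^{2q}$ to the Kullback--Leibler divergence. The expected number of such responses is at most $CN$. By Pinsker's inequality and \eqref{eq:budget}, the total variation distance is at most $C/N+Cc_0^q$. This is below $\frac12$ for small $c_0$ and large $n$.

By (ii) and (iv), Lemma~\ref{lem:assouad} applies with $z_*=\eta B$. It gives $\risk(G,\lambda)\ge c\eta\asymp\eps_n(q')$. Finally, $6q\alpha$ is bounded in terms of $K$. \qed

\section{Technical Lemmas}\label{app:tools}

\begin{lemma}\label{lem:max}
Let $\beta>d/2$ and $n^{-1/4}\le\rho\le1$. Uniformly over $\vartheta\in\U$ and $j\ge1$,
\[
\E\sup_{\tau\in\T(\rho),\,\vartheta'\in\U}\big|(P_n-P)\,\tau(X)\big(Y^j-M_j^{\vartheta'}(X)\big)\big|\le C^j\sqrt{j!}\,\rho^\gamma n^{-1/2}.
\]
\end{lemma}

\begin{proof}
The errors are uniformly sub-Gaussian, and $m_k^i\in\Hol((CL)^i)$. So for a suitable $\varsigma_j=C^j\sqrt{j!}$, we have $\E[Y^{4j}\mid X]\le\varsigma_j^4$ and $M_j^{\vartheta'}\in\Hol(\varsigma_j)$. Divide the class by $\varsigma_j$. Its members are then bounded by $|\tau|F$, where $F=1+|Y|^j/\varsigma_j$.

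The entropy of $\Hol(1)$ in supremum norm at radius $\epsilon$ is $O(\epsilon^{-d/\beta})$ \citep[Theorem~2.7.1]{VW}. The same holds for $\T$, because there are finitely many max--min expressions in $5K^2$ variables, and each is $1$-Lipschitz. Our class therefore has $L^2(P_n)$ entropy $O(\epsilon^{-d/\beta})$ at radius $\epsilon\|F\|_{L^2(P_n)}$. Symmetrization and Dudley's inequality bound the expected supremum by
\[
Cn^{-1/2}\,\E\big[S^\gamma\|F\|_{L^2(P_n)}^{1-\gamma}\big],\qquad S^2=\sup_{\tau\in\T(\rho)}P_n\tau^2F^2.
\]
The same two tools, applied to $\{\tau^2F^2:\tau\in\T\}$, give $\E S^2\le C\rho^2+Cn^{-1/2}\le C\rho^2$. H\"older's inequality finishes the proof.
\end{proof}

The next lemma is the moment matching bound used by \citet{WY}.

\begin{lemma}\label{lem:kl}
Let $\eta\le1$, and let $\nu,\nu'$ be probability measures on $[-\eta,\eta]$ that share their first $q-1$ moments. Then $\mathrm{KL}(f*\nu,f*\nu')\le C_\sigma\eta^{2q}$.
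\end{lemma}

\begin{proof}
By data processing, we may take $f=\phi_\sigma$. Translate both measures so that $\nu'$ is centered. Jensen's inequality gives $\phi_\sigma*\nu'\ge e^{-1/(2\sigma^2)}\phi_\sigma$. The Hermite expansion then bounds the $\chi^2$ divergence by $C\sum_{j\ge q}(2\eta/\sigma)^{2j}/j!$.
\end{proof}

The last lemma is a form of Assouad's lemma.

\begin{lemma}\label{lem:assouad}
Partition $\X_0$ into cubes $I$. For each binary vector $\omega=(\omega_I)$, let $m$ be random with $(G,\lambda,m)\in\U$, and let $\mathbb P_\omega$ be the marginal law of the sample. Let $z_*\le\infty$, and let $F^0,F^1$ satisfy $\int_{-\infty}^{z_*}|F^0-F^1|\ge\eta$. Suppose that, for $x$ in the core of $I$, the distribution function of $V_{\lambda,m(x)}$ equals $F^{\omega_I}$ on $(-\infty,z_*)$. If $\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega'})\le\frac12$ whenever $\omega,\omega'$ differ in one coordinate, then $\risk(G,\lambda)\ge4^{-d-1}\eta$.
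\end{lemma}

\begin{proof}
Fix $x$ in the core of $I$, and let $\omega,\omega'$ differ only at $I$. By the triangle inequality, the two expected losses at $x$ sum to at least $\eta(1-\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega'}))\ge\eta/2$. Average over $\omega$ and integrate over the cores, whose total volume is $4^{-d}$.
\end{proof}

\end{document}
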